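# CONSISTENT INFORMATION CRITERIA AND THE NULL LIKELIHOOD RATIO FOR LANGEVIN MIXTURES WITH A COMMON UNKNOWN CONCENTRATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Standardized gene expression profiles and other directional data on a sphere $S^{d-1}$ are often clustered with a mixture of $K$ Langevin distributions that share an unknown concentration. This model is not regular, and the usual justifications of AIC and BIC do not apply. In this paper, we study the global maximum of the mixture likelihood in any fixed dimension, with no constraint on the parameters. For $n$ independent observations from a finite mixture of this kind, the uniform distribution included, we prove that the gain in log-likelihood over the true density is at most $O_P(K)$, simultaneously for all $K\le\theta n$, for any fixed $\theta<1$. Over this range, a penalty $\alpha_nK$ is consistent for every such mixture if and only if $\alpha_n\to\infty$ and $\alpha_n/n\to0$. BIC is consistent over $K\le n-n^\gamma$ if $1/(d+1)<\gamma<1$, and is inconsistent if $0\le\gamma<1/(d+1)$. Under the uniform distribution with $K$ fixed, the limit of the likelihood ratio statistic is governed by weighted spherical designs. On the circle it is exactly $\chi^2_{2K}$, so Wilks' theorem holds although no center or weight is identifiable. For $d\ge3$, Wilks' theorem fails for all but a vanishing fraction of the values of $K$. We give the limit explicitly for $K\le d$.

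*Key words and phrases:* Directional statistics, information criterion, Langevin distribution, likelihood ratio, mixture model, model selection, spherical design.

## 1. Introduction

Many high-throughput measurements are compared by shape and not by magnitude. After standardization they become points on a sphere, and the scientific question is how many groups of directions they contain. A standard model is a mixture of Langevin (von Mises–Fisher) distributions with a common concentration. This model also underlies the spherical $K$-means (SK-means) algorithm (Banerjee et al. (2005)).

Qiu, Wu, and Wu (2015) observed that AIC and BIC select far too many clusters when they are applied to the likelihood that SK-means maximizes. They calculated the growth of this likelihood under the uniform distribution on the circle and proposed the criterion ICCC, whose penalty is $2n\log K$. Their work raises three questions. Can a penalty that is linear in $K$ be justified for this nonregular model? Does Akaike's (1973) calculation have a counterpart on the circle? What replaces equally spaced centers on higher-dimensional spheres?

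General mixture theory gives partial answers. The likelihood ratio can diverge when the parameters are unbounded (Hartigan (1985)). Under suitable conditions on the normalized scores, its limit is a functional of a Gaussian process (Dacunha-Castelle and Gassiat (1999); Liu and Shao (2003); Azaïs, Gassiat, and Mercadier (2009)). Tests of one against two von Mises components were studied by Fu, Chen, and Li (2008) and Chen, Li, and Fu (2008).

For order selection, Keribin (2000) proved consistency when the order is bounded and the parameter set is compact. The work closest to ours is Gassiat and van Handel (2013), who removed the bound on the order for mixtures of translates of a *known* density. Zhang and Volgushev (2026) showed that the nonparametric maximum likelihood estimate adapts to finitely supported mixing distributions, again for a fixed kernel. A fixed kernel limits how rough a fitted density can be, however many components it has. With an unknown concentration this protection is lost: the models are dense among all densities, and the likelihood is infinite at $K=n$.

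We address the three questions for the mixture likelihood, in which the cluster labels are summed out. Our main theorem states that if the truth is a finite Langevin mixture with a common concentration, then fitting $K$ components gains at most $O_P(K)$ in log-likelihood, uniformly for $K$ up to any fixed fraction $\theta<1$ of $n$. There is no logarithmic factor. The reason is that a measure with $K$ atoms must have substantial spherical harmonic components of degree $O(K^{1/(d-1)})$. A fitted density can be close to the truth only if its concentration damps these components, and it then damps all higher degrees even more.

Section 2 contains this theorem, its consequences for model selection, and the limit theory under the uniform distribution. Section 3 treats the circle and Section 4 treats higher-dimensional spheres. We discuss limitations in Section 5. All proofs are in the Supplementary Materials that follow the references.

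## 2. Methods

### 2.1. The Langevin mixture likelihood

Fix $d\ge2$. Densities are taken with respect to the uniform probability $\sigma$ on $S^{d-1}$, and $\|\cdot\|$ is the norm of $L^2(\sigma)$. For $\kappa\ge0$ and a finite measure $G$, let

$$f_\kappa(x,\mu)=\frac{e^{\kappa\langle x,\mu\rangle}}{c_d(\kappa)},\qquad T_\kappa G(x)=\int f_\kappa(x,\mu)\,dG(\mu),\tag{2.1}$$

where $c_d(\kappa)$ is the normalizing constant. Let $\mathcal G_K$ be the set of probability measures with at most $K$ atoms. The model

$$\mathcal M_K=\{T_\kappa G:\ \kappa\ge0,\ G\in\mathcal G_K\}$$

has $dK$ free parameters.

Throughout, $X_1,X_2,\ldots$ are i.i.d. with a fixed density $p_0\in\bigcup_K\mathcal M_K$. The *order* $K_0$ is the least $K\ge1$ such that $p_0\in\mathcal M_K$. The null hypothesis $H_0$ is $p_0=1$, which has order one. Put

$$\ell_n(p)=\sum_{i=1}^n\log p(X_i),\qquad \hat\ell_n(K)=\sup_{p\in\mathcal M_K}\ell_n(p),\qquad \Lambda_n(K)=2\{\hat\ell_n(K)-\ell_n(p_0)\}.\tag{2.2}$$

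Any global maximizer is denoted by $\hat p_K=T_{\hat\kappa}\hat G$.

SK-means maximizes a different quantity, the classification likelihood $\prod_if_\kappa(X_i,\mu_{\zeta_i})$, in which the labels $\zeta_i$ are parameters. Multiplied by $K^{-n}$, this is one of the $K^n$ terms of the equal-weight mixture likelihood. Hence $-2\hat\ell_n(K)\le\mathrm{ICCC}(K)$ when the same reference measure is used, and the ICCC penalty is the price of the labels. We determine what remains to be paid once they are summed out.

### 2.2. Consistent information criteria for spherical cluster analysis

**Theorem 1.** *Let $p_0$ have order $K_0$, and let $0<\theta<1$. There is a constant $C=C(d,p_0,\theta)$ such that, for all $n$ and all $x\ge1$, the following holds with probability at least $1-x^{-2}-e^{-n}$. For every $K\le\theta n$ the maximum in (2.2) is attained, and*

$$\Lambda_n(K)\le CxK,\qquad \hat\kappa\le CK^{2/(d-1)}.\tag{2.3}$$

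*On the same event, $\|\sqrt{\hat p_K}-\sqrt{p_0}\|^2\le CxK/n$ for $K_0\le K\le\theta n$.*

*Furthermore, almost surely, $\max_{K\le\theta n}\Lambda_n(K)/K\le C\log\log n$ for all large $n$.*

The linear order in $K$ cannot be improved; see (2.7). Now consider the criteria

$$\mathrm{IC}(K)=-2\hat\ell_n(K)+\alpha_nK,\qquad\alpha_n\ge0.\tag{2.4}$$

AIC corresponds to $\alpha_n=2d$, and BIC to $\alpha_n=d\log n$.

**Corollary 1.** *Fix $0<\theta<1$, and let $\hat K_n$ be the smallest minimizer of (2.4) over $K\le\theta n$. Then $P(\hat K_n=K_0)\to1$ for every $p_0\in\bigcup_K\mathcal M_K$ if and only if*

$$\alpha_n\to\infty\quad\text{and}\quad\alpha_n/n\to0.$$

*If in addition $\alpha_n/\log\log n\to\infty$, then $\hat K_n\to K_0$ almost surely.*

Some restriction on $K$ is unavoidable, since $\hat\ell_n(n)=\infty$. For logarithmic penalties we can locate the point of breakdown.

**Theorem 2.** *Let $p_0$ have order $K_0$, let $\alpha_n=\beta\log n$ with $\beta>0$, and let $\hat K_n$ minimize (2.4) over $K\le n-\lceil n^\gamma\rceil$, where $0\le\gamma<1$.*

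(a) *If $\beta>(d+1)(1-\gamma)$, then $P(\hat K_n=K_0)\to1$.*

(b) *If $\beta<(d+1)(1-\gamma)$, then $\hat K_n/n\to1$ in probability.*

The critical exponent for BIC is therefore $\gamma=1/(d+1)$. Any $\beta>d+1$ gives consistency over the entire range $K<n$.

### 2.3. The maximum likelihood under the uniform distribution

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and put $\mathcal E_t=\mathcal H_1\oplus\cdots\oplus\mathcal H_t$. For a measure $G$, let $\Pi_jG\in\mathcal H_j$ represent the functional $u\mapsto\int u\,dG$ on $\mathcal H_j$. On functions, $\Pi_j$ is the orthogonal projection.

A finitely supported probability $G$ is a *weighted $t$-design* if $\Pi_jG=0$ for $1\le j\le t$. Equivalently, it integrates all polynomials of degree at most $t$ exactly. The equal-weight case is due to Delsarte, Goethals, and Seidel (1977). Let $\tau(K)$ be the largest $t\ge0$ for which $\mathcal G_K$ contains a weighted $t$-design. Lemma S1.2 gives

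$$\tau(K)<2t\quad\text{whenever}\quad\dim\mathcal E_t\ge K.\tag{2.5}$$

Let $\mathcal C_K$ be the cone of all $L^2$ limits of $(p_m-1)/\epsilon_m$, where $p_m\in\mathcal M_K$ and $\epsilon_m\downarrow0$. Let $Z_1,Z_2,\ldots$ be independent standard Gaussian vectors in $\mathcal H_1,\mathcal H_2,\ldots$, and write $\langle Z,v\rangle=\sum_j\langle Z_j,v\rangle$.

**Theorem 3.** *Assume $H_0$, fix $K$, and put $\tau=\tau(K)$.*

(a) *$\mathcal C_K$ is a semialgebraic subset of $\mathcal E_{\tau+1}$. It contains $\mathcal E_t$ whenever $\dim\mathcal E_t\le K$.*

(b) *Jointly for finitely many values of $K$,*

$$\Lambda_n(K)\xrightarrow{d}\Lambda(K):=\sup_{v\in\mathcal C_K}\{2\langle Z,v\rangle-\|v\|^2\}.\tag{2.6}$$

*The Kullback–Leibler divergence satisfies $2nD_{KL}(p_0,\hat p_K)=\Lambda_n(K)+o_P(1)$.*

(c) *We have $\hat\kappa=O_P(n^{-1/(2\tau+2)})$. If $t\ge1$ and $\mathcal E_t\subset\mathcal C_K$, then $1/\hat\kappa=O_P(n^{1/(2t)})$ and $\|\Pi_j\hat G\|=O_P(n^{-(t-j)/(2t)})$ for $1\le j<t$.*

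(d) *There is a $c>0$ such that, for large $n$ and with probability at least $c$,*

$$\hat\kappa\ge cn^{-1/(2\tau+2)}\quad\text{and}\quad\|\Pi_j\hat G\|\le c^{-1}n^{-1/(2\tau+2)}\quad(1\le j\le\tau).$$

Thus weighted designs play the role of equally spaced centers. For large $K$, the fitted mixing measure approaches the set of designs of strength of order $K^{1/(d-1)}$. With probability bounded away from zero, it approaches those of the greatest possible strength.

By (b), the optimism $2\{\ell_n(\hat p_K)-n\int\log\hat p_K\,d\sigma\}$ converges in law to $2\Lambda(K)$. The Akaike penalty under $H_0$, defined as the mean of this limit, is $2E\Lambda(K)$. Since $\dim\mathcal E_t\sim2t^{d-1}/(d-1)!$, part (a) and (2.5) give

$$(1-o(1))K\le E\Lambda(K)\le(2^{d-1}+o(1))K\qquad(K\to\infty).\tag{2.7}$$

## 3. Circular Data

Under $H_0$ the true concentration is on the boundary, and none of the other $2K-1$ parameters is identifiable. Nevertheless, the classical parameter count is correct.

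**Theorem 4.** *Let $d=2$, assume $H_0$, and let $\vartheta_i$ be the angle of $X_i$.*

(a) *For each fixed $K$,*

$$\Lambda_n(K)=\frac2n\sum_{j=1}^K\Big|\sum_{i=1}^ne^{\mathrm ij\vartheta_i}\Big|^2+o_P(1)\xrightarrow{d}\chi^2_{2K}.\tag{3.1}$$

*Both $n^{1/(2K)}\hat\kappa$ and its reciprocal are $O_P(1)$. The weak distance from $\hat G$ to the set of equally weighted regular $K$-gons tends to zero in probability.*

(b) *If $K=K_n\to\infty$ and $K_n\le n^{1-\gamma}$ for some $\gamma>0$, then $\Lambda_n(K_n)/(2K_n)\to1$ in probability.*

The Akaike penalty under $H_0$ is therefore $4K$, exactly twice the number of parameters. The statistic in (3.1) is Neyman's smooth statistic with $K$ harmonics. Each added component fits one more harmonic, and the successive gains are asymptotically independent $\chi^2_2$ variables.

## 4. Higher-Dimensional Spheres

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of a standard Gaussian element of the space of traceless symmetric $d\times d$ matrices with the Frobenius norm. Let $W\sim\chi^2_d$ be independent of them.

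**Theorem 5.** *Assume $H_0$.*

(a) *For $d\ge2$, jointly for $1\le K\le d$,*

$$\Lambda(K)\overset{d}{=}W+\sum_{i<K}\lambda_i^2+\frac1{d-K+1}\Big(\sum_{i<K}\lambda_i\Big)^2.\tag{4.1}$$

(b) *The number of $K\le N$ for which $\Lambda(K)$ has the Wilks distribution $\chi^2_{dK}$ is at most $\tau(N)+1=O(N^{1/(d-1)})$. For $d\ge3$, these $K$ have density zero.*

The parameter count can err in either direction. For $K=d$, (4.1) is chi-squared with $d(d+3)/2-1$ degrees of freedom, so three components on $S^2$ have nine parameters but eight degrees of freedom. For fixed $K$ and $d\to\infty$, the leading eigenvalues are asymptotic to $\sqrt{2d}$. Then $\Lambda(K)/d\to2K-1$ in probability, whereas the parameter count suggests $K$.

Theorem 3(d) also produces some exceptional configurations. For $(d,K)=(3,12)$ and $(8,240)$, the icosahedron and the $E_8$ root system are designs of strength $5$ and $7$, and these strengths are maximal by (2.5). The linear programming argument of Delsarte, Goethals, and Seidel (1977) forces equal weights at these sizes, and the configurations are unique up to isometry (Bannai and Sloane (1981)). Thus, when $240$ components are fitted to uniform noise on $S^7$, the centers approach a copy of the $E_8$ roots with probability bounded away from zero. This probability may be very small.

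## 5. Discussion

The lack of regularity of the Langevin mixture does not call for a large penalty. When the model is correctly specified and the labels are summed out, every diverging $\alpha_n=o(n)$ selects the true order, even if the search extends to a fixed fraction of the sample size. The geometry of the sphere appears in the limit law. Under uniformity, this law agrees with the parameter count for every $K$ only on the circle.

The results have limitations. They concern global maxima, which the EM algorithm need not find. The concentration is common to all components. The constant in Theorem 1 depends on $d$ and $p_0$. Since $\hat\kappa$ tends to zero slowly under $H_0$, the limit laws may need large samples, and we have not examined their accuracy numerically. For $d\ge3$, we do not know whether $E\Lambda(K)/K$ converges.

---

# Supplementary Materials

## S1. Notation and Preliminary Lemmas

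Put $D=d-1$ and $s=d$. Write $p_0=T_{\kappa_0}G_0$ with $G_0\in\mathcal G_{K_0}$, taking $\kappa_0=0$ under $H_0$. Let $P_0$ be the true law and $P_n$ the empirical measure. Positive constants $c,C$ may depend on $d$, $p_0$, and the parameters fixed in a statement, but not on $n,K,\kappa$, or $G$.

Distances are Euclidean. For $0<r\le1$, an *$r$-partition* of the sphere has cells of diameter at most $r$ and measure of order $r^D$. The Dirichlet cells of a maximal $r/2$-separated set form one.

We use standard facts about spherical harmonics (Dai and Xu (2013)). The space $\mathcal P_t$ of polynomials of degree at most $t$ on the sphere has dimension $N_t=1+\dim\mathcal E_t\asymp(1+t)^D$, and $\|\Pi_j\delta_x\|^2=\dim\mathcal H_j\le C(1+j)^{D-1}$. The projection $\Pi_{\le J}$ includes degree zero. Uniformly in $L\ge1$,

$$\|u\|_{(L)}^2:=\sum_{j\ge0}(1+j/L)^{2s}\|\Pi_ju\|^2\asymp\sum_{k=0}^sL^{-2k}\|\nabla^ku\|^2 ,$$

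and $\|u\|_\infty\le C\|u\|_{(1)}$.

The Langevin density satisfies

$$f_\kappa(x,\mu)\asymp(1+\kappa)^{D/2}e^{-\kappa|x-\mu|^2/2}.\tag{S1.1}$$

By the Funk–Hecke formula, $\Pi_jT_\kappa G=a_j\Pi_jG$, where $a_j=a_j(\kappa)=I_{d/2-1+j}(\kappa)/I_{d/2-1}(\kappa)$. For $\nu\ge0$ and $\kappa>0$, Amos (1974) proved

$$\frac{\kappa}{\nu+1+\sqrt{\kappa^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(\kappa)}{I_\nu(\kappa)}\le\frac{\kappa}{\nu+\sqrt{\kappa^2+\nu^2}}.$$

It follows that $a_{j+1}/a_j$, and hence $a_j^{1/j}$, is nonincreasing in $j$, and that

$$\frac{\kappa}{\kappa+2j+d}\le\frac{a_{j+1}}{a_j}\le\frac\kappa{\kappa+j},\qquad a_j\ge e^{-j(j+D)/\kappa}.\tag{S1.2}$$

**Lemma S1.1.** *Fix $A,M>0$ and $0<\epsilon\le1$, and put $r=s+D+1$. Let $G$ be a positive measure and $J$ an integer such that $\|T_\kappa G\|\le M$, $0<\kappa\le AJ^2$, and $\epsilon J\ge r$. Then*

$$\sum_{j>(1+\epsilon)J}(j/J)^{2s}\|\Pi_jT_\kappa G\|^2\le C\frac{\kappa}{J^2}\,a_J(\kappa)^2.$$

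**Proof.** For $R\ge1$ and $j\le R$, (S1.2) gives $a_j(\kappa+R^2)\ge e^{-d}$. By positivity and (S1.1),

$$\|\Pi_{\le R}G\|\le e^d\|T_{\kappa+R^2}G\|\le C(1+R^2/\kappa)^{D/2}.$$

Put $y=J^2/\kappa\ge1/A$. For $m\ge1$, consider the block $m\epsilon J<j-J\le(m+1)\epsilon J$. Since $(1+z/N)^N$ increases with $N$, on this block

$$a_j/a_J\le(1+J/\kappa)^{-m\epsilon J}\le(1+m\epsilon y/r)^{-r}\le C(my)^{-r}.$$

Taking $R=3mJ$, the block contributes at most $Ca_J^2m^{2s}(m^2y)^D(my)^{-2r}\le Ca_J^2m^{-2}/y$. Sum over $m$. ∎

The next lemma is a variant of the Cassels–Montgomery inequality (see Brandolini, Gariboldi, and Gigante (2021)).

**Lemma S1.2.** *Let $G$ be a measure with at most $K$ atoms, let $Q\ge\delta\sigma$ be a finite measure with $\delta\ge0$, and let $N_t>K$. Then*

$$\|\Pi_{\le2t}(G-Q)\|^2\ge\delta^2(1-K/N_t).$$

**Proof.** Put $\nu=Q-G$, and let $\Gamma$ be the operator on $\mathcal P_t$ with quadratic form $\int u^2d\nu$. This form is at least $\delta\|u\|^2$ on the polynomials that vanish at the atoms of $G$, a subspace of dimension at least $N_t-K$. Thus $\operatorname{tr}\Gamma^2\ge\delta^2(N_t-K)$.

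If $k_t$ is the reproducing kernel of $\mathcal P_t$, then $\operatorname{tr}\Gamma^2=\iint k_t(x,y)^2d\nu(x)d\nu(y)$. The kernel $k_t^2$ is nonnegative, rotation invariant, and of degree $2t$, and its integral in $y$ is $N_t$. It therefore acts on $\mathcal H_j$ as a scalar that is at most $N_t$ and vanishes for $j>2t$. Hence $\operatorname{tr}\Gamma^2\le N_t\|\Pi_{\le2t}\nu\|^2$. ∎

The following representation is related to the description of the Langevin law as a Brownian exit distribution (Kent (1978)).

**Lemma S1.3.** *Let $0\le\kappa_1<\kappa_2$, and let $G$ be a finite positive measure. There is a positive measure $G'$ with $T_{\kappa_1}G=T_{\kappa_2}G'$. If $\kappa_1=\kappa_0>0$ and $G$ is a probability, then $G'\ge c\min(1,\kappa_2-\kappa_0)\,\sigma$.*

**Proof.** For continuous $\varphi$, let $u$ solve $\Delta u=u$ in the ball $\{y\in\mathbb R^d:|y|<\kappa_2\}$, with $u(\kappa_2\mu)=\varphi(\mu)$. By the maximum principle, $u(y)=\int\varphi\,d\omega_y$ for a positive measure $\omega_y$. For $|x|=1$, the function $y\mapsto e^{\langle x,y\rangle}$ solves the equation. We may therefore take

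$$G'=\frac{c_d(\kappa_2)}{c_d(\kappa_1)}\int\omega_{\kappa_1\mu}\,dG(\mu).$$

Now let $\kappa_1=\kappa_0>0$, $\kappa_2\le\kappa_0+1$, and $\varphi\ge0$. By symmetry, $\omega_0=\sigma/c_d(\kappa_2)$. Harnack's inequality then gives $u\ge c\int\varphi\,d\sigma$ on $|y|=\kappa_0/2$. For large $b=b(d,\kappa_0)$, the function $v(y)=e^{-b|y|}-e^{-b\kappa_2}$ satisfies $\Delta v\ge v$ on $\kappa_0/2\le|y|\le\kappa_2$. It is at most one and vanishes on the outer boundary. By comparison,

$$u(\kappa_0\mu)\ge c\,v(\kappa_0\mu)\int\varphi\,d\sigma\ge c(\kappa_2-\kappa_0)\int\varphi\,d\sigma .$$

For $\kappa_2>\kappa_0+1$, write $T_{\kappa_0}G=T_{\kappa_0+1}(c\sigma+G'')$ with $G''\ge0$. Apply the first assertion to $G''$, and use $T_\kappa\sigma=1$. ∎

The last lemma uses a familiar device from the method of moments (Lindsay (1989); Wu and Yang (2020)).

**Lemma S1.4.** *For every finite positive measure $G$ and every $j$,*

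$$\|\Pi_j(G-G_0)\|\le C(1+j)^{d+1}\|\Pi_{\le2K_0}(G-G_0)\|.$$

**Proof.** Let $q(x)=\prod_k(1-\langle x,\mu_k\rangle)$, where the $\mu_k$ are the atoms of $G_0$. Then $q(x)\ge c\min_k|x-\mu_k|^2$. Given $u\in C^2$, Hermite interpolation gives $v\in\mathcal P_{2K_0}$ with the same values and gradients at the $\mu_k$, and with $\|v\|_{C^2}\le C\|u\|_{C^2}$. Thus $|u-v|\le C\|u\|_{C^2}\,q$. Since $G\ge0$ and $\int q\,dG_0=0$,

$$\Big|\int u\,d(G-G_0)\Big|\le\Big|\int v\,d(G-G_0)\Big|+C\|u\|_{C^2}\int q\,d(G-G_0)\le C\|u\|_{C^2}\|\Pi_{\le2K_0}(G-G_0)\|.$$

Finally, $\|u\|_{C^2}\le C(1+j)^{d+1}\|u\|$ for $u\in\mathcal H_j$. ∎

## S2. A Bernstein Inequality for Langevin Mixtures

From now on, $L=K^{1/D}$. The key fact is that the difference between a mixture and $p_0$, however small it is, behaves like a polynomial of degree $O(L)$.

**Lemma S2.1.** *Fix $A,M>0$. Let $G$ be a positive measure with at most $K$ atoms, let $0\le\kappa\le AL^2$, and suppose $\|T_\kappa G\|\le M$. Then*

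$$\|T_\kappa G-p_0\|_{(L)}\le C\|T_\kappa G-p_0\|.$$

**Proof.** Put $u=T_\kappa G-p_0$.

Suppose first that $\kappa\le\kappa_0$. If $\kappa_0=0$, then $u$ is constant. Otherwise, Lemma S1.3 gives $u=T_{\kappa_0}(G'-G_0)$ with $G'\ge0$. Lemma S1.4 then gives $\|\Pi_ju\|\le Ca_j(\kappa_0)(1+j)^{d+1}\|u\|$. This suffices, because $a_j(\kappa_0)$ decays faster than any power of $j$.

Now let $\kappa>\kappa_0$. Put $\delta=\min(1,\kappa-\kappa_0)$ if $\kappa_0>0$, and $\delta=1$ if $\kappa_0=0$. In both cases $p_0=T_\kappa Q$ with $Q\ge c\delta\sigma$. Choose $J=2t$ with $N_t\ge2K$ and $\max(L,s+D+1)\le J\le CL$. By Lemma S1.2,

$$\|u\|\ge a_J(\kappa)\|\Pi_{\le J}(G-Q)\|\ge c\,\delta\,a_J(\kappa).\tag{S2.1}$$

Only the degrees $j>2J$ need attention. If $\delta=1$, apply Lemma S1.1 with $\epsilon=1$ to $G$ and to $Q$. This gives $\|\Pi_{>2J}u\|_{(L)}\le Ca_J(\kappa)\le C\|u\|$.

There remains the case $\kappa_0>0$, $\delta=\kappa-\kappa_0<1$. Here $\Pi_jQ=\{a_j(\kappa_0)/a_j(\kappa)\}\Pi_jG_0$. On $[\kappa_0,\kappa_0+1]$, the derivative

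$$(\log a_j)'=j/\kappa+a_{j+1}/a_j-a_1$$

lies between $-1$ and $C(1+j)$. Hence $\|\Pi_j(Q-G_0)\|\le C(1+j)^{d+1}\delta$. In particular, $\|\Pi_{\le2K_0}(G-G_0)\|\le C(\|u\|+\delta)$, and Lemma S1.4 yields

$$\|\Pi_j(G-Q)\|\le C(1+j)^{d+1}(\|u\|+\delta).$$

For $j>2J$, (S1.2) gives $a_j/a_J\le\{1+j/(2\kappa_0+2)\}^{-\lfloor j/2\rfloor}$. Therefore $\|\Pi_{>2J}u\|_{(L)}\le Ca_J(\|u\|+\delta)$, which is at most $C\|u\|$ by (S2.1). ∎

A mixture can have high peaks, so we need a version in Hellinger distance.

**Lemma S2.2.** *Fix $A>0$. Let $p=T_\kappa G$ with $G\in\mathcal G_K$ and $\kappa\le AL^2$, and put $h=\|\sqrt p-\sqrt{p_0}\|$.*

(a) *One can write $G=G_1+G_2$ with $G_1,G_2\ge0$, so that $u=T_\kappa G_1-p_0$ and $p_2=T_\kappa G_2$ satisfy*

$$\|u\|_\infty\le C,\qquad\|u\|_{(L)}\le Ch,\qquad\int(p_2+L^{-1}|\nabla p_2|)\,d\sigma\le Ch^2.$$

(b) *The function $g=\log\{(p+p_0)/(2p_0)\}$ satisfies $\|g\|_{(L)}\le Ch$.*

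**Proof.** The spherical gradient of $\kappa\langle x,\mu\rangle$ is at most $\kappa|x-\mu|$, and its higher derivatives are $O(\kappa)$. Thus, for fixed $k,m\ge0$,

$$|\nabla^kf_\kappa|\le C(1+\kappa)^{k/2}(1+\sqrt\kappa|x-\mu|)^kf_\kappa,\qquad(1+\sqrt\kappa|x-\mu|)^mf_\kappa\le Cf_{\kappa/2}.\tag{S2.2}$$

(a) Take a $(1+\kappa)^{-1/2}$-partition. By (S1.1), $p\ge cG(I)/\sigma(I)$ on each cell $I$. Call $I$ *heavy* if $cG(I)/\sigma(I)>4\|p_0\|_\infty$. On a heavy cell $(\sqrt p-\sqrt{p_0})^2\ge p/4$. The restriction $G_2$ of $G$ to the heavy cells therefore has mass at most $Ch^2$.

The remainder $G_1$ satisfies $G_1(I)\le C\sigma(I)$ for all cells, so $T_{\kappa/2}G_1\le C$ by (S1.1). By (S2.2) and Hölder's inequality, for $0\le k\le s$ and $1\le m\le2s$,

$$|\nabla^ku|\le CL^k,\qquad|\nabla^kp_2|^m\le CL^{km}p_2^{m-1}\,T_{\kappa/2}G_2.\tag{S2.3}$$

This proves the first and third bounds. Also,

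$$u^2\le C\min(1,|p-p_0|^2)+C\min(1,p_2^2)\le C(\sqrt p-\sqrt{p_0})^2+Cp_2 .$$

Hence $\|u\|\le Ch$, and Lemma S2.1 applied to $G_1$ gives the second bound.

(b) The map $t\mapsto\log\{(1+t^2)/2\}$ is Lipschitz and $p_0\ge c$, so $\|g\|\le Ch$. Write $g=\log(1+w)$ with $w=(u+p_2)/(2p_0)$, and note that $1+w\ge c(1+p_2)$. Put

$$U=\sum_{k=0}^sL^{-k}|\nabla^ku|,\qquad V=\sum_{k=0}^s\frac{L^{-k}|\nabla^kp_2|}{1+p_2}.$$

The product and chain rules give $L^{-k}|\nabla^kg|\le C\sum_{m=1}^s(U+V)^m$ for $1\le k\le s$. We have $U\le C$ and $\|U\|\le Ch$. By (S2.3), $V^{2m}\le CT_{\kappa/2}G_2$ for $1\le m\le s$, and the right side has integral at most $Ch^2$. Thus $L^{-k}\|\nabla^kg\|\le Ch$. ∎

## S3. Proofs of Theorem 1 and Corollary 1

We first show that the likelihood itself enforces the condition $\kappa\le AL^2$.

**Lemma S3.1.** *For $0<\theta<1$ there is an $A\ge1$ such that, with probability at least $1-e^{-n}$,*

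$$\ell_n(T_\kappa G)<\ell_n(T_{L^2}G)\quad\text{for all }K\le\theta n,\ G\in\mathcal G_K,\ \kappa>AL^2.$$

**Proof.** Put $\theta'=(1+\theta)/2$ and $r=\eta^{1/D}/L$. An $r$-net with at most $CK/\eta$ points has at most $(C/\eta)^K$ subsets of size at most $K$. The $2r$-neighborhood of such a subset has $P_0$-measure at most $C\eta$. The probability that one of these neighborhoods contains $\theta'n$ or more observations is at most

$$(C/\eta)^{\theta n}\,2^n(C\eta)^{\theta'n}\le e^{-2n}$$

for a sufficiently small fixed $\eta$. Take a union over $K$.

Outside this event, the distances $\rho_i$ from $X_i$ to the support of any $G\in\mathcal G_K$ satisfy $\sum_i\rho_i^2\ge(1-\theta')nr^2=cn/L^2$. For $\kappa=yL^2$ with $y\ge1$, (S1.1) gives

$$\ell_n(T_\kappa G)-\ell_n(T_{L^2}G)\le n\{C+(D/2)\log y-c(y-1)\}.$$

This is negative for all large $y$. ∎

Next, define a Sobolev statistic in the sense of Giné (1975),

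$$R_n(K)=n\sum_{j\ge1}(1+j/L)^{-2s}\|\Pi_j(P_n-P_0)\|^2 .$$

By the Cauchy–Schwarz inequality,

$$|(P_n-P_0)u|\le\sqrt{R_n(K)/n}\;\|u\|_{(L)}.\tag{S3.1}$$

**Lemma S3.2.** *For $x\ge1$, $P\{\max_{K\le n}R_n(K)/K>Cx\}\le x^{-2}$. Almost surely, this maximum is at most $C\log\log n$ for all large $n$.*

**Proof.** We can write $R_n(K)=n^{-1}\|\sum_{i\le n}\xi_i\|^2$, where the $\xi_i$ are centered i.i.d. vectors in $L^2(\sigma)$ and

$$\|\xi_i\|^2\le4\sum_j(1+j/L)^{-2s}\dim\mathcal H_j\le CK.$$

Their covariance operator $\Sigma$ has norm at most $\|p_0\|_\infty$ and trace at most $CK$. For $K\le2n$,

$$ER_n(K)\le CK,\qquad\operatorname{Var}R_n(K)\le n^{-1}E\|\xi_1\|^4+2\operatorname{tr}\Sigma^2\le CK.$$

Since $R_n(K)$ increases with $K$, it suffices to consider $K=2^k\le2n$. Chebyshev's inequality and summation over $k$ give the first claim.

For independent centered Hilbert space vectors of norm at most $b$, Pinelis (1994, Theorem 3.5) gives

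$$P\Big(\max_{m\le n}\Big\|\sum_{i\le m}\xi_i\Big\|\ge y\Big)\le2e^{-y^2/(2nb^2)}.$$

Take $y^2=C'nK\log\log n$ with $C'$ large, and sum over dyadic $n$ and dyadic $K\le n$. The Borel–Cantelli lemma gives the second claim. ∎

**Proof of Theorem 1.** Take $A$ from Lemma S3.1, and let $p,g,h$ be as in Lemma S2.2. As in van de Geer (2000, Chapter 4), concavity gives $\log(p/p_0)\le2g$, and

$$P_0g\le-\big\|\sqrt{(p+p_0)/2}-\sqrt{p_0}\big\|^2\le-h^2/16.$$

By (S3.1) and Lemma S2.2(b), for every sample,

$$\ell_n(p)-\ell_n(p_0)\le C\sqrt{nR_n(K)}\,h-nh^2/8\le CR_n(K)-nh^2/16.\tag{S3.2}$$

On the event of Lemma S3.1, the maximization reduces to the compact set $[0,AL^2]\times\mathcal G_K$. Hence maximizers exist and satisfy (S3.2). For $K\ge K_0$, the left side of (S3.2) is nonnegative at a maximizer. All the assertions now follow from Lemma S3.2 and $\sum_ne^{-n}<\infty$. ∎

**Proof of Corollary 1.** If $\hat K_n=K>K_0$, then $\alpha_n(K-K_0)\le\Lambda_n(K)$. Hence $\alpha_n\le(K_0+1)\max_{K\le\theta n}\Lambda_n(K)/K$. Theorem 1 excludes this with probability tending to one when $\alpha_n\to\infty$, and almost surely for large $n$ when $\alpha_n/\log\log n\to\infty$.

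For $K<K_0$, the densities $T_\kappa G$ with $G\in\mathcal G_K$ and $\kappa\le AL^2$ form a compact set that does not contain $p_0$. By (S3.2), almost surely $\Lambda_n(K)\le-cn$ for large $n$. These orders are therefore not selected when $\alpha_n=o(n)$.

For necessity, suppose first that $\alpha_n$ is bounded along a subsequence. Under $H_0$, Theorems 3 and 5(a), whose proofs do not use this corollary, give $\Lambda_n(2)-\Lambda_n(1)\xrightarrow{d}d\lambda_1^2/(d-1)$. This limit is unbounded, so $P(\hat K_n=1)\not\to1$.

Suppose next that $\alpha_n\ge bn$ along a subsequence, with $b>0$. Let $p_0$ have two equally weighted antipodal components, with $\kappa_0>0$ so small that $2P_0\log p_0<b$. Its order is two, since it is nonuniform and has mean zero. Comparison with the uniform density gives $\Lambda_n(1)\ge-2nP_0\log p_0-o_P(n)$. By Theorem 1, along the subsequence,

$$\Lambda_n(K)-\alpha_n(K-1)\le-bn+o_P(n)$$

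uniformly for $2\le K\le\theta n$. Thus $P(\hat K_n=1)\to1$ along that subsequence. ∎

## S4. Proof of Theorem 2

**Lemma S4.1.** *With probability tending to one, for all $1\le j<n$,*

$$2\hat\ell_n(n-j)\le(d+1)n\log(n/j)+Cn\log\log n.$$

*For any sequence $1\le j=j_n\le n/\log^2n$, with probability tending to one,*

$$2\hat\ell_n(n-j)\ge(d+1)n\log(n/j)-Cn\log\log n.$$

**Proof.** Apply Chernoff's bound to the cells of a $(\log n/n)^{1/D}$-partition. With probability tending to one, every cap of every radius $r$ then contains at most $C(nr^D+\log n)$ observations. On this event, for all $\kappa$ and $\mu$,

$$P_nf_{\kappa/2}(\cdot,\mu)\le C(1+\kappa^{D/2}n^{-1}\log n).$$

Let $G\in\mathcal G_{n-j}$, let $\rho_i$ be the distance from $X_i$ to its support, and put $w=n^{-1}\sum_i\rho_i^2$. By (S1.1), $T_\kappa G(X_i)\le Ce^{-\kappa\rho_i^2/4}T_{\kappa/2}G(X_i)$. Jensen's inequality gives

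$$\frac{\ell_n(T_\kappa G)}n\le C+\log\Big(1+\kappa^{D/2}\frac{\log n}n\Big)-\frac{\kappa w}4\le C+\log\Big(1+w^{-D/2}\frac{\log n}n\Big).\tag{S4.1}$$

To bound $w$, assign each observation to a nearest atom, and remove from each cluster an observation closest to its atom. At least $j$ observations remain. For each of them, $2\rho_i$ is at least its nearest neighbor distance in the full sample.

Put $r_j^D=j/(n\log n)^2$. The expected number of observations with a neighbor within $r_j$ is at most $Cj/\log^2n$. By Markov's inequality and a union over dyadic $j$, this number is at most $j/2$ for all $j$, with probability tending to one. Then $w\ge jr_j^2/(8n)$, and the right side of (S4.1) is at most $(1+D/2)\log(n/j)+3\log\log n+C$. This proves the upper bound.

For the lower bound, take an $r$-partition with $r^D=jn^{-2}\log n$, so that $nr^D\to0$. The number of cells with at least two observations has mean of order $j\log n$. Its variance is at most its mean, because multinomial counts are negatively associated. With probability tending to one, there are thus $j$ disjoint pairs of observations at distance at most $r$.

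Delete one member of each pair, let $G$ be uniform on the remaining $n-j$ observations, and take $\kappa=n/(jr^2)$. By (S1.1),

$$\ell_n(T_\kappa G)\ge n\log(c\kappa^{D/2}/n)-n/2 .$$

Since $\kappa^{D/2}/n=(n/j)^{1+D/2}/\log n$, the lower bound follows. ∎

**Proof of Theorem 2.** Note that $\ell_n(p_0)=O(n)$ and $\Lambda_n(K_0)=O_P(1)$. The following comparisons hold with probability tending to one.

In case (a), choose $\theta<1$ with $\beta\theta>(d+1)(1-\gamma)$. By Lemma S4.1, $\mathrm{IC}(K)>\mathrm{IC}(K_0)$ for all admissible $K>\theta n$. Corollary 1 handles the remaining orders.

In case (b), Lemma S4.1 gives $\mathrm{IC}(n-\lceil n^\gamma\rceil)<\mathrm{IC}(K_0)$. For each fixed $\theta<1$, $K_0$ minimizes the criterion over $K\le\theta n$. Hence $\hat K_n>\theta n$. ∎

## S5. Proof of Theorem 3

In this section $K$ is fixed, and constants may depend on it.

**Reduction to finite dimension.** The power series of the Bessel function gives $a_j(\kappa)=b_j\kappa^j(1+O(\kappa^2))$ with $b_j>0$. Define

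$$\phi(\kappa,G)=\sum_{j=1}^{\tau+1}b_j\kappa^j\Pi_jG,\qquad F_K=\phi([0,1]\times\mathcal G_K)\subset\mathcal E_{\tau+1}.$$

The set $\mathcal G_K$ is compact and contains no $(\tau+1)$-design, so $\sum_{j=1}^{\tau+1}\|\Pi_jG\|^2\ge c$ on it. Consequently,

$$\|T_\kappa G-1\|\ge c\min(1,\kappa)^{\tau+1},\qquad\|\phi(\kappa,G)\|\ge c\min(1,\kappa)^{\tau+1}.\tag{S5.1}$$

For $\kappa\le1$, (S1.2) gives $\|\Pi_{>\tau+1}T_\kappa G\|_{(1)}\le C\kappa^{\tau+2}$. Together with (S5.1), this yields

$$\|T_\kappa G-1-\phi\|_{(1)}\le C\kappa^2\|\phi\|+C\kappa^{\tau+2}\le C\kappa\|\phi\|.\tag{S5.2}$$

By (S5.1) and (S5.2), $\mathcal C_K$ is the tangent cone of $F_K$ at zero. The set $F_K$ is semialgebraic, being a polynomial image of a semialgebraic parameter set. A semialgebraic set has semialgebraic tangent cones and is Chernoff regular (Drton (2009), Section 3.2 and Lemma 3.3). In particular,

$$\operatorname{dist}(z,\sqrt nF_K)\to\operatorname{dist}(z,\mathcal C_K)\quad\text{locally uniformly in }z.\tag{S5.3}$$

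Let $\mathcal B_t\subset\mathcal E_t$ consist of the vectors $\sum_{j=1}^t\Pi_jG$, with $G$ an arbitrary probability. It is compact and convex, and zero is an interior point. The proof of the next lemma deconvolves until the boundary of $\mathcal B_t$ is reached, as Lindsay (1989) does for normal mixtures.

**Lemma S5.1.** *If every boundary point of $\mathcal B_t$ is represented by a measure in $\mathcal G_K$, then $\tau\ge t-1$ and $\mathcal E_t\subset\mathcal C_K$.*

**Proof.** Let $0\ne v\in\mathcal E_t$, and let $\epsilon>0$ be small. The curve

$$\kappa\mapsto\epsilon\sum_{j=1}^t\frac{\Pi_jv}{b_j\kappa^j}$$

is near zero at $\kappa=\epsilon^{1/(t+1/2)}$, and is unbounded as $\kappa\downarrow0$. It therefore meets the boundary of $\mathcal B_t$ at some smaller $\kappa_\epsilon$. Let $G_\epsilon\in\mathcal G_K$ represent this point. The choice $v\in\mathcal H_t$ shows that $\tau\ge t-1$. For general $v$,

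$$\phi(\kappa_\epsilon,G_\epsilon)=\epsilon v+O(\kappa_\epsilon^{t+1})=\epsilon v+o(\epsilon).$$

Hence $v\in\mathcal C_K$. ∎

**Part (a).** By Carathéodory's theorem in a supporting hyperplane, a boundary point of $\mathcal B_t$ needs at most $\dim\mathcal E_t$ atoms. Lemma S5.1 and the reduction above prove (a).

**Part (b).** We follow the argument of Chernoff (1954). By Theorem 1, $\hat p_K$ is bounded with probability tending to one, and $\|\hat p_K-1\|=O_P(n^{-1/2})$. By (S5.1) and (S5.2),

$$\hat\kappa=O_P(n^{-1/(2\tau+2)}),\qquad\hat v_n:=\sqrt n\,\phi(\hat\kappa,\hat G)=O_P(1).\tag{S5.4}$$

Put $Z^{(n)}=\sqrt n\sum_{j=1}^{\tau+1}\Pi_jP_n$. Consider parameters with $\kappa\le1$ for which $v=\sqrt n\phi$ lies in a fixed bounded set. The remainder $e=T_\kappa G-1-\phi$ has mean zero, and $\|e\|_{(1)}=o(n^{-1/2})$ uniformly. By (S3.1), $nP_ne=o_P(1)$ uniformly. A Taylor expansion and the law of large numbers in $\mathcal E_{\tau+1}$ give, uniformly,

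$$2\ell_n(T_\kappa G)=2\langle Z^{(n)},v\rangle-\|v\|^2+o_P(1),\qquad 2nD_{KL}(1,T_\kappa G)=\|v\|^2+o(1).$$

The maximum of the quadratic over $\sqrt nF_K$ is attained where $\|v\|\le2\|Z^{(n)}\|$. Hence (S5.3) and (S5.4) give

$$\Lambda_n(K)=\|Z^{(n)}\|^2-\operatorname{dist}(Z^{(n)},\mathcal C_K)^2+o_P(1).\tag{S5.5}$$

The central limit theorem proves (2.6), jointly in $K$.

In every subsequential weak limit $(Z,\hat v)$ of $(Z^{(n)},\hat v_n)$, the vector $\hat v$ attains the supremum in (2.6). Optimizing along its ray gives $\|\hat v\|^2=\langle Z,\hat v\rangle=\Lambda(K)$. Thus $\|\hat v_n\|^2=\Lambda_n(K)+o_P(1)$, which completes (b).

**Part (c).** The first claim is in (S5.4). If $\mathcal E_t\subset\mathcal C_K$, then $\Lambda(K)\ge\sum_{j\le t}\|Z_j\|^2$. A vector in $\mathcal E_{t-1}$ gives a value of at most $\sum_{j<t}\|Z_j\|^2$ in (2.6). Hence every limit $\hat v$ has $\Pi_{\ge t}\hat v\ne0$ almost surely. When $0<\hat\kappa\le1$,

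$$\|\Pi_{\ge t}\hat v_n\|\le C\sqrt n\,\hat\kappa^t,\qquad\|\Pi_j\hat G\|\le\frac{C\|\hat v_n\|}{\sqrt n\,\hat\kappa^j}\quad(1\le j\le\tau+1).\tag{S5.6}$$

The remaining claims follow.

**Part (d).** Take a $\tau$-design $G^*\in\mathcal G_K$. Letting $\kappa\downarrow0$ shows that $v^*=\Pi_{\tau+1}G^*/\|\Pi_{\tau+1}G^*\|$ belongs to $\mathcal C_K$. The event

$$\langle Z^{(n)},v^*\rangle>2,\qquad\|\Pi_{\le\tau}Z^{(n)}\|<1,\qquad\|Z^{(n)}\|<4$$

has positive limiting probability. On it,

$$4-o_P(1)\le\Lambda_n(K)\le1+8\|\Pi_{\tau+1}\hat v_n\|+o_P(1),\qquad\|\hat v_n\|\le4+o_P(1).$$

Now apply (S5.6) with $t=\tau+1$. ∎

## S6. Proofs of Theorems 4 and 5

**Proof of Theorem 4(a).** For $G\in\mathcal G_K$ with atoms $\mu_k$, the polynomial $\prod_k(1-\langle x,\mu_k\rangle)$ has zero $G$-integral and positive $\sigma$-integral. Hence $\tau(K)\le K-1$.

A measure representing a boundary point of $\mathcal B_K$ is supported on the zeros of a nonzero, nonnegative trigonometric polynomial of degree at most $K$. These zeros have even multiplicity, so there are at most $K$ of them. Lemma S5.1 gives $\tau(K)=K-1$ and $\mathcal C_K=\mathcal E_K$. Now (S5.5) is (3.1), and Theorem 3(c) gives the order of $\hat\kappa$.

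By Theorem 3(c) and compactness, $\hat G$ approaches the set of $(K-1)$-designs in $\mathcal G_K$. If such a design has weights $w_k$ and angles $\varphi_k$, the square matrix $(\sqrt{w_k}e^{\mathrm ij\varphi_k})_{0\le j<K,\,1\le k\le K}$ has orthonormal rows. Its columns are then orthonormal too. This forces $w_k=1/K$, and forces the $\varphi_k$ to be distinct and to differ by multiples of $2\pi/K$. ∎

**Proof of Theorem 4(b).** Here $L=K$. Put $\nu_n=P_n-\sigma$ and $z_J=\sum_{j=1}^J\Pi_jP_n$. We use three estimates, valid for $J\asymp K$, deterministic $|c_j|\le1$, and all $u\in C^1$:

$$n\|z_J\|^2=2J+o_P(K),\qquad\Big\|\sum_{j=1}^Jc_j\Pi_jP_n\Big\|_\infty=O_P\Big(\sqrt{K\log n/n}\Big),\tag{S6.1}$$

$$|\nu_nu|\le\eta_n\int(|u|+|u'|/K)\,d\sigma,\qquad\eta_n=o_P(1).\tag{S6.2}$$

The first holds because $n\|z_J\|^2$ has mean $2J$ and variance at most $4J$. The second follows from Bernstein's exponential inequality on a grid of $O(J)$ points. For the third, $K\log n=o(n)$ implies that $|\nu_n(I)|=o_P(1/K)$ uniformly over arcs of length at most $2\pi/K$; one then integrates by parts on each of $K$ equal arcs.

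Fix $\epsilon,b\in(0,1)$. Constants may depend on them.

*Upper bound.* By Theorem 1, $p=\hat p_K$ has $h^2=O_P(K/n)$ and concentration $\kappa\le AK^2$, with probability tending to one. We may assume $\kappa>0$, since otherwise $\ell_n(p)=0$. Write $f=p-1=u+p_2$ as in Lemma S2.2(a).

With $J_0=2\lceil(1+\epsilon)K/2\rceil$, Lemma S1.2 gives $a_{J_0}(\kappa)\le C\|u\|\le Ch$. By (S1.2), $\kappa/K^2=o_P(1)$. Put $J=\lceil(1+4\epsilon)K\rceil$. Lemma S1.1 yields $\|\Pi_{>J}u\|_{(K)}^2=o_P(K/n)$. Use (S3.1) for this tail, (S6.2) for $\nu_np_2$, and $\|z_J\|_\infty=o_P(1)$ for $\langle z_J,p_2\rangle$. We obtain

$$\nu_nf=\langle z_J,f\rangle+o_P(K/n).$$

For $t\ge-1$, let $\psi(t)=t-b^{-1}\log(1+bt)$. Then

$$\log(1+t)\le t-\psi(t),\qquad0\le\psi(t)\le C\min(t^2,|t|),\qquad|\psi'(t)|\le C\min(|t|,1).$$

By Lemma S2.2(a), $\int\{\psi(f)+|\psi'(f)f'|/K\}\,d\sigma\le Ch^2$. Hence $\nu_n\psi(f)=o_P(K/n)$ by (S6.2), and

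$$\ell_n(p)\le n\int\{z_Jf-\psi(f)\}\,d\sigma+o_P(K).$$

For small $z$, $\sup_t\{zt-\psi(t)\}=b^{-1}\{-z-\log(1-z)\}\sim z^2/(2b)$. By (S6.1), $\hat\ell_n(K)\le(1+4\epsilon)K/b+o_P(K)$.

*Lower bound.* Now put $J=\lfloor(1-\epsilon)K\rfloor$, and choose $\kappa$ so that $a_J(\kappa)=\sqrt{K/n}\,\log n$. By (S1.2), $\kappa=o(K^2)$. By (S6.1), the function

$$q=1+\sum_{j=1}^Ja_j^{-1}\Pi_jP_n$$

lies between $0$ and $2$ with probability tending to one. Move its moment vector in $\mathcal B_K$ along a direction in $\mathcal H_K$ until it reaches the boundary. This gives $G\in\mathcal G_K$ with the same moments as $q\sigma$ up to degree $K-1$.

Integration against the Fejér kernel of that degree shows that $G(I)\le C/K$ for arcs of length $1/K$. By (S1.1) and (S2.2), $p=T_\kappa G$ satisfies $p\le C$ and $|p'|\le C\sqrt{1+\kappa}=o(K)$.

We have $p=1+z_J+e$, where $e=\Pi_{\ge K}p$. Apply Lemma S1.1 with $\epsilon/2$ and $J_1=\lfloor(1-\epsilon/2)K\rfloor$. Since $a_j^{1/j}$ is nonincreasing and $K/n\le n^{-\gamma}$,

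$$\|e\|_{(K)}\le Ca_{J_1}\le Ca_J^{1+\epsilon/3}=o(\sqrt{K/n}).$$

A function with no frequencies below $K$ satisfies the Bohr–Favard inequality $\|e\|_\infty\le C\|e'\|_\infty/K$. Since $\|z_J'\|_\infty\le J\|z_J\|_\infty$, it follows that $f=z_J+e$ has $\|f\|_\infty=o_P(1)$. By (S3.1) and (S6.2), both $P_nf$ and $P_nf^2$ equal $\|z_J\|^2+o_P(K/n)$. A Taylor expansion now gives

$$\hat\ell_n(K)\ge\ell_n(p)=n\|z_J\|^2/2+o_P(K)=(1-\epsilon)K+o_P(K).$$

Let $\epsilon\downarrow0$ and $b\uparrow1$. ∎

**Proof of Theorem 5(a).** Clearly $\mathcal C_1=\mathcal H_1$. Let $2\le K\le d$. An antipodal pair is a $1$-design. The atoms of any mean-zero $G\in\mathcal G_K$ are linearly dependent, so its second moment matrix has rank less than $K$. Hence $\tau(K)=1$.

Identify $\mathcal H_2$ isometrically with the traceless symmetric matrices, so that $\Pi_2G$ is a fixed positive multiple of $\int xx^\top dG-I/d$. Put

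$$\mathcal A_K=\{B-(\operatorname{tr}B)I/d:\ B\succeq0,\ \operatorname{rank}B<K\}.$$

We claim that $\mathcal C_K=\mathcal H_1\oplus\mathcal A_K$.

Let $v=\lim\phi(\kappa_m,G_m)/\epsilon_m$. By (S5.1), we may pass to a subsequence along which $\kappa_m^2/\epsilon_m\to y<\infty$ and $G_m\to G$. Then $\Pi_2v=yb_2\Pi_2G$. If $y>0$, then $\kappa_m/\epsilon_m\to\infty$, which forces $G$ to have mean zero. In either case $\Pi_2v\in\mathcal A_K$.

Conversely, let $B\succeq0$ have trace one and rank less than $K$, and let $m\in\mathbb R^d$ with $|m|<1$. The matrix

$$\begin{pmatrix}1&m^\top\\m&mm^\top+(1-|m|^2)B\end{pmatrix}$$

equals $YY^\top$ for some $(d+1)\times K$ matrix $Y$. With $\Omega=\operatorname{diag}(-1,1,\ldots,1)$, the symmetric matrix $Y^\top\Omega Y$ has trace zero, so it is orthogonally similar to a matrix with zero diagonal. After multiplying $Y$ on the right by an orthogonal matrix, its columns thus have the form $\pm\sqrt{w_k}(1,\mu_k^\top)^\top$ with $|\mu_k|=1$.

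This gives $G\in\mathcal G_K$ with mean $m$ and second moment matrix $mm^\top+(1-|m|^2)B$. Take $m=\kappa m_0$ and $\epsilon=\kappa^2/y$, with $m_0\in\mathbb R^d$ and $y>0$ arbitrary, and let $\kappa\downarrow0$. Since $\mathcal C_K$ is closed, the claim follows.

The set $\mathcal A_K$ consists of the traceless symmetric matrices whose $d-K+1$ smallest eigenvalues coincide. By the Hoffman–Wielandt inequality, a nearest point to $Z_2$ is obtained by replacing those eigenvalues of $Z_2$ by their average. Adding its squared norm to $\|Z_1\|^2$ gives (4.1). ∎

**Proof of Theorem 5(b).** The cone $\mathcal C_K$ is invariant under the orthogonal group, and the $\mathcal H_j$ are inequivalent irreducible representations. The span $V_K$ of $\mathcal C_K$ is therefore a sum of some of $\mathcal H_1,\ldots,\mathcal H_{\tau(K)+1}$. These spans are nonzero and increase with $K$.

Put $\Psi(z)=\sup\{\langle z,v\rangle:v\in\mathcal C_K,\ \|v\|\le1\}$, so that $\Lambda(K)=\Psi(Z)^2$. The orbit of each $v\in\mathcal C_K$ has average zero. Hence $\Psi(z)=0$ implies $z\perp\mathcal C_K$. By compactness there is a $c_K>0$ such that

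$$c_K\|z\|\le\Psi(z)\le\|z\|\qquad(z\in V_K).$$

It follows that $P\{\Lambda(K)\le x\}\asymp x^{\dim V_K/2}$ as $x\downarrow0$. If $\Lambda(K)\sim\chi^2_{dK}$, then $\dim V_K=dK$.

The orders $K\le N$ with this property thus give a strictly increasing chain of nonempty subsets of $\{1,\ldots,\tau(N)+1\}$. There are at most $\tau(N)+1$ of them, and (2.5) gives $\tau(N)=O(N^{1/(d-1)})$. ∎
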